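\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\real}{\mathbb{R}}
\newcommand{\call}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}

\title{Exact Rank Reduction of Correlation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The positive definite correlation matrices whose rank can be reduced to global optimality by Lagrange multipliers, whatever weights are given to the variables, are characterized. At rank $d$, the duality gap vanishes for all weights if and only if the partial correlations of order $d-1$ have consistent signs. For irreducible matrices of this kind the nearest rank-$d$ correlation matrix is unique, the multiplier iteration with a small step converges to it from every starting point, and it can be computed in time polynomial in the input size and in the number of digits required. The sign condition holds at every rank for totally nonnegative matrices, and hence for the exponential and Schoenmakers--Coffey correlations of interest rate market models. Without the condition the problem is NP-hard, already for $d=2$ and constant correlation.
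\end{abstract}

\section{Introduction}

To calibrate a $d$-factor interest rate model, one replaces a correlation matrix by a nearby one of rank $d$. Throughout, $C$ is a positive definite $n\times n$ matrix with unit diagonal, $1\le d<n$, and $w_1,\dots,w_n$ are positive weights. We study the problem
\begin{equation}\label{eq:problem}
\begin{tabular}{rl}
\textbf{Find} & a symmetric $n\times n$ matrix $X$\\
\textbf{to minimize} & $F_w(X)=\half\sum_{i,j}w_iw_j(C_{ij}-X_{ij})^2$\\
\textbf{subject to} & $\rank(X)\le d$; \ $X_{ii}=1$, $i=1,\dots,n$; \ $X\succeq0$.
\end{tabular}
\end{equation}
The problem is not convex. Grubi\v{s}i\'c \& Pietersz (2007) solve it locally by Riemannian optimisation and, building on Zhang \& Wu (2003), supply a test for global optimality. With $W=\Diag(w)$, a feasible $X$ \emph{passes the test} if, for some diagonal matrix $\Lambda$ of multipliers, $W^{1/2}XW^{1/2}$ is obtained from $W^{1/2}CW^{1/2}+\Lambda$ by keeping the $d$ largest eigenvalues. A point that passes is a global minimizer. A point that fails may be one too, because there are instances in which no point passes. We call (\ref{eq:problem}) \emph{exact} if some point passes. This is the same as having no duality gap.

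The question answered here is how to tell from $C$, before solving anything, that the problem is exact. As an illustration, take $d=2$ and
\[
C=\begin{pmatrix}1&1/2&c\\1/2&1&1/2\\c&1/2&1\end{pmatrix},\qquad 0<c<1 .
\]
We will see that for $c\le1/4$ the problem is exact for all weights, whereas for each $c>1/4$ there are weights at which even the global minimizers fail the test. The threshold is the point at which the partial correlation of variables 1 and 3, given variable 2, changes sign.

In general, for a tuple $S$ of distinct indices and $i,j\notin S$, let
\[
c_{ij|S}=C_{ij}-C_{iS}C_{SS}^{-1}C_{Sj}
\]
be the partial covariance. Subscripts that are sets or tuples select sub-matrices.

\begin{definition}\label{def:balanced}
The matrix $C$ is \emph{$d$-balanced} if there is an alternating function $\chi$, from $d$-tuples of distinct indices to $\{-1,1\}$, such that
\begin{equation}\label{eq:balanced}
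\chi(S,i)\,\chi(S,j)\,c_{ij|S}\ge0\qquad\text{for all $(d-1)$-tuples $S$ and all }i,j\notin S .
\end{equation}
\end{definition}

Since $\det C_{(S,i),(S,j)}=c_{ij|S}\det C_{SS}$, an equivalent requirement is
\begin{equation}\label{eq:minors}
\chi(J)\chi(J')\det C_{JJ'}\ge0\quad\text{for increasing $d$-tuples $J,J'$ with $d-1$ common elements.}
\end{equation}
For fixed $d$ this can be checked in polynomial time, by propagating signs through a graph on $\binom nd$ vertices.

\begin{theorem}\label{thm:exact}
Problem (\ref{eq:problem}) is exact for all positive weights if and only if $C$ is $d$-balanced. If $C$ is not $d$-balanced, then exactness fails on a non-empty open set of weights.
\end{theorem}

We call $C$ \emph{irreducible} if the graph of its non-zero entries is connected.

\begin{theorem}\label{thm:algorithm}
Let $C$ be irreducible and $d$-balanced, and let the positive weights $w$ be arbitrary.
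\begin{enumerate}
\item[(i)] Problem (\ref{eq:problem}) has a unique global minimizer $X^*$, and $\rank(X^*)=d$. For all data near $(C,w)$, balanced or not, the problem remains exact and its minimizer is a real-analytic function of the data.
\item[(ii)] For every sufficiently small constant step, the multiplier iteration (\ref{eq:iteration}) converges linearly to the global minimizer from every starting point.
\item[(iii)] For rational data, $X^*$ can be computed to within $\varepsilon$ in time polynomial in the input length and in $\log(1/\varepsilon)$. The rank $d$ is part of the input.
\end{enumerate}
\end{theorem}

By (\ref{eq:minors}), a matrix whose minors are all nonnegative is $d$-balanced for every $d$. Several standard correlation structures of the LIBOR market model have this property, among them $\exp(-\beta|T_i-T_j|)$ and the whole family of Schoenmakers \& Coffey (2003). For these matrices rank reduction is therefore equivalent to a convex problem in $n$ variables, in every dimension, at every rank and for all weights.

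Section \ref{sec:literature} discusses earlier work. Section \ref{sec:method} relates the duality gap to certain double eigenvalues, which we call ties, and Section \ref{sec:topology} determines when ties exist. Section \ref{sec:convergence} treats convergence and complexity. Section \ref{sec:special} works out particular families of matrices, and Section \ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\section{Literature review}\label{sec:literature}

Four lines of work bear on our results.

First, there are the algorithms for (\ref{eq:problem}). The sequential Newton method of Li \& Qi (2011), the penalty method of Gao \& Sun (2010), the geometric methods of Grubi\v{s}i\'c \& Pietersz (2007) and the majorization method of Pietersz \& Groenen (2004) come with guarantees about stationary points. The corrected alternating projections of Higham (2002) are globally convergent in the convex case $d=n$.

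Second, and closest to this paper, there is the Lagrangian dual of Zhang \& Wu (2003) and Wu (2003). It is known that the duality gap vanishes if eigenvalues $d$ and $d+1$ are distinct at the optimal multiplier; see also Gao \& Sun (2010). Grubi\v{s}i\'c \& Pietersz (2007) showed how to read off the multiplier from a stationary point. Both criteria can be evaluated only after a solution has been computed. We are not aware of an earlier characterization in terms of $C$, nor of a proof of exactness at all ranks even for exponential correlations. For $d=1$, Problem (\ref{eq:problem}) is a quadratic program in signs. Condition (\ref{eq:balanced}) then says that the signed graph of $C$ is balanced, which is a familiar sufficient condition for exact relaxation; see Sojoudi \& Lavaei (2014).

Third, the ties of Section \ref{sec:method} have classical special cases. For $d=1$ they are excluded by the Perron--Frobenius theorem. For $d=n-1$ they are the subject of the theorem of Reiers{\o}l (1941) on the Frisch scheme, reviewed by Ning et al.\ (2015). For oscillatory matrices they are excluded by the theory of Gantmacher \& Krein (2002), which Lord \& Pelsser (2007) used to explain the level, slope and curvature shapes of principal components of yields.

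Fourth, we borrow ideas from other fields. Finding a diagonal perturbation whose leading eigenvectors produce a prescribed diagonal resembles the $v$-representability problem of lattice density functional theory, where degeneracy is also the obstacle and the linear chain is the tractable case; see Chayes et al.\ (1985) and Penz \& van Leeuwen (2021). The sign change of an eigenvector around a conical degeneracy is due to Herzberg \& Longuet-Higgins (1963). Inequality (\ref{eq:rayleigh}) is the Rayleigh inequality for determinantal polynomials; see Br\"and\'en (2007).

\subsection{Weighted norms}

The objective in (\ref{eq:problem}) is a weighted Frobenius norm with a diagonal weight matrix. It covers equal weights, and also the approximation of a covariance matrix with its variances held fixed. Theorem \ref{thm:algorithm} should not be expected to extend to arbitrary weights per entry. For $C=I$, $d=3$ and entry weights in $\{0,1\}$, the optimal value is zero precisely when a given graph has an orthonormal representation in $\real^3$. Deciding this is NP-hard (Peeters 1996; see also E.-Nagy et al.\ 2012).

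\section{Solution methodology with Lagrange multipliers}\label{sec:method}

\subsection{Basic idea}

A duality gap requires a double eigenvalue at the optimal multiplier. Sign conditions on the minors of $C$ do not survive an arbitrary change of the diagonal, so at first they seem to say nothing about that eigenvalue. The point is that the optimal multipliers always lie strictly below it. A gap therefore produces a degenerate matrix $C-M$ with $M$ diagonal and \emph{positive}, and the weights have dropped out. Conversely, from a suitably generic degeneracy of this form we construct weights with a gap. It remains to decide whether such an $M$ exists, and this turns out to be a question of orientability.

\subsection{The dual problem}

We use the Frobenius norm and inner product. The eigenvalues of a symmetric matrix $B$ are $\mu_1(B)\ge\dots\ge\mu_n(B)$, and $\diag B$ is the vector of its diagonal entries. Let $\calP_d$ be the set of positive semidefinite matrices of rank at most $d$. The points of $\calP_d$ nearest to $B$ are the matrices $\sum_{k\le d}\max(\mu_k(B),0)\,u_ku_k^T$, where $u_1,\dots,u_n$ is any correspondingly ordered orthonormal eigenbasis. We call them the \emph{truncations} of $B$.

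Put
\[
A=W^{1/2}CW^{1/2},\qquad Z=W^{1/2}XW^{1/2},\qquad \sigma=\sum_iw_i .
\]
Problem (\ref{eq:problem}) then asks to minimize $\half\|A-Z\|^2$ over $Z\in\calP_d$ with $\diag Z=w$. Denote the optimal value by $p(w)$. For $\lambda\in\real^n$ let $\Lambda=\Diag(\lambda)$, $B(\lambda)=A+\Lambda$, and
\[
\call(Z,\lambda)=\half\|A-Z\|^2+\langle\lambda,w-\diag Z\rangle=\half\|B(\lambda)-Z\|^2-\half\|\lambda\|^2 .
\]
The dual function is
\begin{equation}\label{eq:V}
V(\lambda)=\min_{Z\in\calP_d}\call(Z,\lambda)=\half\|A\|^2+\langle\lambda,w\rangle-\half\sum_{k\le d}\max\big(\mu_k(B(\lambda)),0\big)^2 .
\end{equation}
It is concave, and $V\le p(w)$. The problem is exact when some truncation of some $B(\lambda)$ is feasible. The following basic facts, of which the first two are standard, are proved in Appendix \ref{app:dual}.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(i)] The maximum of $V$ is attained, and all maximizers satisfy $-\sigma^2/w_i\le\lambda_i\le3\sigma$. A vector $\lambda$ is a maximizer if and only if some convex combination $\bar Z$ of truncations of $B(\lambda)$ has diagonal $w$.
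\item[(ii)] The problem is exact if and only if $\max V=p(w)$. In that case, for every maximizer $\lambda$, the global minimizers are precisely the feasible truncations of $B(\lambda)$.
\item[(iii)] If $Z$ is feasible and $(B(\lambda)-Z)Z=0$, in particular if $Z$ is a feasible truncation of $B(\lambda)$, then $\lambda\ge0$.
\end{enumerate}
\end{lemma}

By (iii), $B(\lambda)$ is positive definite at a stationary point. It therefore makes no difference whether the test orders eigenvalues by value, as we do, or by absolute value, as Grubi\v{s}i\'c \& Pietersz do.

\subsection{From a duality gap to a tie}

\begin{definition}
A \emph{tie} of $C$ at rank $d$ is a diagonal matrix $M\succ0$ with
\[
\mu_d(C-M)=\mu_{d+1}(C-M)=0 .
\]
The tie is \emph{conical} if $\ker(C-M)$ has dimension two, and an $n\times2$ matrix $K$ whose columns span this kernel has three pairwise linearly independent rows.
\end{definition}

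\begin{lemma}\label{lem:below}
Let $\lambda$ maximize $V$, and put $B=B(\lambda)$, $\tau=\mu_{d+1}(B)$ and $M=W^{-1}(\tau I-\Lambda)$. Then $\tau>0$, and
\begin{equation}\label{eq:M}
M\succeq\frac{\tau}{\mu_1(B)}\,I,\qquad B-\tau I=W^{1/2}(C-M)W^{1/2}.
\end{equation}
Consequently, either $M$ is a tie, or $\mu_d(B)>\tau$ and the unique truncation of $B$ is feasible.
\end{lemma}

\begin{proof}
Take $\bar Z$ from Lemma \ref{lem:dual}(i). Suppose that $\tau\le0$. The only truncation of $B$ is then its positive part. This equals $\bar Z$, and $R=B-\bar Z$ satisfies $R\preceq0$ and $R\bar Z=0$. As $A-\bar Z=R-\Lambda$ has zero diagonal,
\[
\|A-\bar Z\|^2=\langle A-\bar Z,R\rangle=\langle A,R\rangle\le0 .
\]
This is impossible, because $\rank\bar Z\le d<\rank A$. Hence $\tau>0$.

Let $Z$ be any truncation of $B$, and let $\Pi$ be the orthogonal projection onto its range. Then
\[
B-Z\preceq\tau(I-\Pi)\preceq\tau\big(I-Z/\mu_1(B)\big).
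\]
The outer inequality passes to convex combinations. For $\bar Z$, its $i$th diagonal entry reads $\lambda_i\le\tau-\tau w_i/\mu_1(B)$, which is the bound in (\ref{eq:M}). The identity in (\ref{eq:M}) holds by the definition of $M$. If $\mu_d(B)=\tau$, then $M$ is a tie by Sylvester's law of inertia. Otherwise $B$ has only one truncation, which must be $\bar Z$.
\end{proof}

\subsection{From a tie to a duality gap}

A tie need not arise from the optimal multiplier for the given weights, and a tie that does arise need not cause a gap. For a converse to Lemma \ref{lem:below} we must therefore find weights that fit the tie. In Appendix \ref{app:gap} they are obtained by maximizing a potential function.

\begin{proposition}\label{prop:gap}
If $C$ has a conical tie at rank $d$, then $\max V<p(w)$ on a non-empty open set of positive weights.
\end{proposition}

\section{Topological structure of ties}\label{sec:topology}

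We compactify the set of positive diagonal matrices to a cube. For $t\in[0,1]^n$ let $D_t=\Diag(t)$ and
\[
N(t)=D_t^{1/2}(C+I)D_t^{1/2}-I .
\]
In the open cube, $N(t)=D_t^{1/2}(C-M)D_t^{1/2}$, where $M=D_t^{-1}-I$ runs through all positive diagonal matrices. At the vertex $1_J$, the indicator vector of a set $J$, we have $N=C_{JJ}\oplus(-I)$. Define
\[
\Omega=\big\{\,t\in[0,1]^n\;:\;\mu_d(N(t))>0>\mu_{d+1}(N(t))\,\big\}.
\]
This set is relatively open, and the vertices in it are the $1_J$ with $|J|=d$. For $t\in\Omega$ let $E(t)$ be the span of the eigenvectors of $N(t)$ with positive eigenvalues. It has dimension $d$ and depends continuously on $t$. We call $E$ \emph{orientable} if the spaces $E(t)$ can be oriented continuously over all of $\Omega$.

At the vertex $1_J$ the space $E$ is spanned by the unit vectors $e_j$, $j\in J$. An alternating function $\chi$ is thus the same thing as a choice of orientations at the vertices. Condition (\ref{eq:balanced}) makes these choices compatible across the two-dimensional faces. The substance of the next lemma is that the faces of higher dimension impose no further condition.

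\begin{lemma}\label{lem:orient}
$C$ is $d$-balanced if and only if $E$ is orientable.
\end{lemma}

\begin{lemma}\label{lem:ties}
\begin{enumerate}
\item[(i)] If $C$ has no tie, then $E$ is orientable.
\item[(ii)] If $C$ has a conical tie, then $E$ is not orientable.
\item[(iii)] If $C$ is irreducible and has a tie, then it has a conical tie.
\end{enumerate}
\end{lemma}

Appendices \ref{app:orient} and \ref{app:ties} contain the proofs. Neither assumes that the partial correlations are non-zero. This matters in the applications, because many partial correlations of an exponential correlation matrix vanish. The two lemmas combine as follows.

\begin{proposition}\label{prop:ties}
For irreducible $C$ the following are equivalent: $C$ is $d$-balanced; $C$ has no tie at rank $d$; $C$ has no conical tie at rank $d$.
\end{proposition}

For irreducible $C$, Theorem \ref{thm:exact} is now immediate. If $C$ is $d$-balanced, there is no tie, and Lemma \ref{lem:below} gives exactness. If it is not, there is a conical tie, and Proposition \ref{prop:gap} applies. A reducible balanced matrix does have ties, but Appendix \ref{app:reducible} shows that they cause no gap.

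\section{Discussion of convergence properties}\label{sec:convergence}

In this section $C$ is irreducible and $d$-balanced, and we prove Theorem \ref{thm:algorithm}. Let $\lambda^*$ maximize $V$, and let $B^*=B(\lambda^*)$. By Lemma \ref{lem:below} and Proposition \ref{prop:ties},
\[
\gamma:=1-\frac{\mu_{d+1}(B^*)}{\mu_d(B^*)}\in(0,1),
\]
and the truncation $Z^*$ of $B^*$ is feasible and has rank $d$. By Lemma \ref{lem:dual}(ii) it is the only global minimizer.

\subsection{Global convergence}

The following two estimates are proved in Appendix \ref{app:growth}.

\begin{lemma}\label{lem:growth}
For every symmetric $B$, every truncation $Z$ of $B$, and every $\delta\in\real^n$,
\begin{align}
\langle B-B^*,Z-Z^*\rangle&\ge\frac\gamma2\|Z-Z^*\|^2,\label{eq:monotone}\\
V(\lambda^*)-V(\lambda^*+\delta)&\ge\frac{w_{\min}}2\min\Big\{\frac{w_{\min}}{9\sigma^2}\|\delta\|^2,\ \|\delta\|\Big\},\label{eq:growth}
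\end{align}
where $w_{\min}=\min_iw_i$. In particular $\lambda^*$ is unique, and $\|Z-Z^*\|\le(2/\gamma)\|B-B^*\|$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:algorithm}(i)]
Uniqueness and rank were established above. Since $0<\gamma<1$, the function $V$ is analytic in $(C,w,\lambda)$ near the solution. Its Hessian in $\lambda$ is negative definite there, by (\ref{eq:growth}). The implicit function theorem gives, for all nearby data, a critical point $\lambda$ that depends analytically on the data. The truncation of $B(\lambda)$ is unique, analytic and feasible, so it is the unique global minimizer.
\end{proof}

The multiplier iteration with step $s>0$ is
\begin{equation}\label{eq:iteration}
Z^{(k)}=\text{a truncation of }B(\lambda^{(k)}),\qquad \lambda^{(k+1)}=\lambda^{(k)}+s\,\big(w-\diag Z^{(k)}\big).
\end{equation}
It is the constant-step form of the gradient method of Zhang \& Wu (2003). With $s=1$ it is the method of alternating projections with normal correction, as Malick (2004) observed in the convex case.

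\begin{proof}[Proof of Theorem \ref{thm:algorithm}(ii)]
Let $0<s<\gamma$. Put $\delta_k=\lambda^{(k)}-\lambda^*$, $g_k=\diag(Z^{(k)}-Z^*)$ and $a_k=\langle\delta_k,g_k\rangle$. By (\ref{eq:monotone}), $\|g_k\|^2\le2a_k/\gamma$. Hence
\[
\|\delta_{k+1}\|^2=\|\delta_k-sg_k\|^2\le\|\delta_k\|^2-2s(1-s/\gamma)\,a_k ,
\]
and in particular $\|\delta_k\|\le\|\delta_0\|$. As $-g_k$ is a supergradient of $V$ at $\lambda^{(k)}$, we have $a_k\ge V(\lambda^*)-V(\lambda^{(k)})$. By (\ref{eq:growth}), $a_k\ge c\|\delta_k\|^2$ with $c>0$ independent of $k$. Thus $\|\delta_k\|$ decreases geometrically, and $\|Z^{(k)}-Z^*\|\le(2/\gamma)\|\delta_k\|$.
\end{proof}

\subsection{Computational complexity}

The topological argument shows only that $\gamma>0$. For a polynomial bound on the running time we must rule out that $\gamma$ is doubly exponentially small. Appendix \ref{app:bits} does this by showing that $C-M$ comes closest to a tie, over any box of diagonal matrices $M$, on a face of dimension at most three.

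\begin{proposition}\label{prop:bits}
There is a polynomial $q$ such that $\gamma\ge2^{-q(\ell)}$ whenever $C$ is irreducible and $d$-balanced, and $(C,w)$ is rational with encoding length $\ell$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:algorithm}(iii)]
The concave function $V$ can be evaluated to any precision in polynomial time, and Lemma \ref{lem:dual}(i) gives a box that contains $\lambda^*$. The ellipsoid method therefore finds $\lambda$ with $V(\lambda)\ge V(\lambda^*)-\eta$ in time polynomial in $\ell$ and $\log(1/\eta)$ (Gr\"otschel et al.\ 1988, Section 4.3). We then compute a truncation $Z$ of $B(\lambda)$ to sufficient precision. By Lemma \ref{lem:growth} and Proposition \ref{prop:bits}, the bound $\|W^{-1/2}ZW^{-1/2}-X^*\|\le\varepsilon$ is reached with $\log(1/\eta)$ polynomial in $\ell$ and $\log(1/\varepsilon)$.
\end{proof}

\section{Special cases}\label{sec:special}

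\subsection{The case of totally nonnegative matrices}

A matrix is \emph{totally nonnegative} if all its minors are nonnegative. If it is also non-singular and irreducible, it is \emph{oscillatory}. The eigenvalues of an oscillatory matrix are simple, and its $k$th eigenvector has exactly $k-1$ sign changes (Gantmacher \& Krein 2002, Chapter II). Classical examples are
\[
C_{ij}=\frac{\min(b_i,b_j)}{\max(b_i,b_j)}\quad(0<b_1<\dots<b_n),\qquad C_{ij}=e^{-\beta(T_i-T_j)^2}\quad(\beta>0,\ T_1<\dots<T_n).
\]
The first form contains the Schoenmakers--Coffey family. It also contains
\[
\exp\big\{-\gamma_1|T_i-T_j|-\gamma_4|\sqrt{T_i}-\sqrt{T_j}|\big\},\qquad \gamma_1,\gamma_4\ge0,\quad \gamma_1+\gamma_4>0,
\]
which is the test family of Grubi\v{s}i\'c \& Pietersz (2007) with their parameter $\gamma_2$ set to zero.

\begin{corollary}\label{cor:TN}
If $C$ is oscillatory, then (\ref{eq:problem}) is exact and Theorem \ref{thm:algorithm} applies, for every $d$ and $w$. The non-zero eigenvalues of $W^{1/2}X^*W^{1/2}$ are simple, and for $k\le d$ its $k$th eigenvector has exactly $k-1$ sign changes.
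\end{corollary}

\begin{proof}
Take $\chi=1$ on increasing tuples in (\ref{eq:minors}). For $k\le d$, the $k$th eigenpair $(\mu_k,u_k)$ of $Z^*$ is that of $B^*$, and $D=\mu_kI-\Diag(\lambda^*)\succ0$ by Lemma \ref{lem:below}. The matrix $B^*-\mu_kI=A-D$ is congruent to $D^{-1/2}AD^{-1/2}-I$. So $1$ is the $k$th eigenvalue of the oscillatory matrix $D^{-1/2}AD^{-1/2}$, with eigenvector $D^{1/2}u_k$. Both claims follow.
\end{proof}

The optimal factors thus keep the level, slope and curvature pattern.

Exactness does not remove local minima. For $C=I$, $n=3$, $d=2$ and equal weights, the global minimizers are the four matrices $\frac32(I-vv^T)$ with $v_i=\pm1/\sqrt3$. For $C_{ij}=r^{|i-j|}$ with small $r>0$ there is a local minimizer near each of them, and by Corollary \ref{cor:TN} at most one of these is global. What the corollary guarantees is that the test always tells the global minimizer from the others.

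\subsection{The case of $d=2$}

\begin{corollary}\label{cor:two}
Let all entries of $C$ be positive and let $d=2$. Problem (\ref{eq:problem}) is exact for all weights if and only if the variables can be ordered so that $C_{ik}\le C_{ij}C_{jk}$ whenever $i<j<k$.
\end{corollary}

\begin{proof}
An alternating $\chi$ on pairs is a tournament, and (\ref{eq:balanced}) reads $\chi(j,i)\chi(j,k)(C_{ik}-C_{ij}C_{jk})\ge0$. In a directed triangle, each of three correlations in $(0,1)$ would be at most the product of the other two, which is impossible. So $\chi$ must be a linear order. If $j$ lies between $i$ and $k$, the condition is the stated inequality. The remaining conditions follow from it: if $i$ lies between $j$ and $k$, then $C_{jk}\le C_{ij}C_{ik}\le C_{ik}$, and hence $C_{ij}C_{jk}\le C_{ik}$.
\end{proof}

This gives the threshold $c=1/4$ in the example of the introduction.

\subsection{The case of a long-term correlation}

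A popular variant of the exponential form is $C_{ij}=\rho+(1-\rho)e^{-\beta|T_i-T_j|}$ with $0<\rho<1$; see Rebonato (2002). The identity
\[
\rho+(1-\rho)ab-\big(\rho+(1-\rho)a\big)\big(\rho+(1-\rho)b\big)=\rho(1-\rho)(1-a)(1-b)
\]
and the triangle inequality give $C_{ik}>C_{ij}C_{jk}$ for all distinct $i,j,k$. By Corollary \ref{cor:two}, every such matrix with $n\ge3$ has a duality gap at $d=2$ for some weights.

The failure is limited in two ways. For given $d$ and $w$, Theorem \ref{thm:algorithm}(i) gives exactness when $\rho$ is small. For any $\rho$, the matrix $C$ is a rank-one perturbation of an oscillatory matrix, so $\dim\ker(C-M)\le2$ for every diagonal $M\succ0$. By Lemma \ref{lem:below}, the matrix $\bar Z$ of Lemma \ref{lem:dual}(i) then has rank at most $d+1$. By convexity, $\half\|A-\bar Z\|^2=\call(\bar Z,\lambda)\le V(\lambda)\le p(w)$. The dual thus always yields a correlation matrix with at most one extra factor that fits at least as well as the best one of rank $d$.

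\subsection{The case of constant correlation}

\begin{proposition}\label{prop:hard}
Let $C_{ij}=1/2$ for $i\ne j$, let $d=2$, and suppose that $\max_iw_i\le\sigma/2$. Problem (\ref{eq:problem}) is exact if and only if $\sum_i\epsilon_iw_i=0$ for some $\epsilon\in\{-1,1\}^n$. In that case the global minimizers are the matrices $X_{ij}=(3+\epsilon_i\epsilon_j)/4$ for such $\epsilon$.
\end{proposition}

\begin{proof}
Let $v_i=\sqrt{w_i}$ and $\lambda_i=\sigma/4-w_i/2$, so that $B(\lambda)=\frac\sigma4I+\half vv^T$. Its truncations are $\frac34vv^T+\frac\sigma4uu^T$, with $u$ a unit vector orthogonal to $v$. The assumption on $w$ provides unit vectors $y_i\in\real^2$ with $\sum_iw_iy_i=0$. The matrix with entries $v_iv_j\langle y_i,y_j\rangle/\sigma$ is positive semidefinite, has trace one and annihilates $v$. It is therefore a convex combination of such matrices $uu^T$, and its diagonal is $w/\sigma$. By Lemma \ref{lem:dual}(i), $\lambda$ maximizes $V$. A truncation is feasible precisely when $u_i=\epsilon_iv_i/\sqrt\sigma$ for some signs $\epsilon_i$, and then $u\perp v$ means $\sum_i\epsilon_iw_i=0$. Now apply Lemma \ref{lem:dual}(ii).
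\end{proof}

The condition on $w$ is the NP-complete problem \textsc{Partition}. Hence it is NP-hard to decide exactness for one given weight vector. It is also NP-hard to compute the entries of a global minimizer to within $1/8$, since a partition, if there is one, can be read off from them. Unless $\mathrm P=\mathrm{NP}$, balance cannot be dropped from Theorem \ref{thm:algorithm}(iii).

\section{Conclusions}\label{sec:conclusions}

The multiplier test recognizes the global minimum for all weights precisely when the partial correlations of order $d-1$ are balanced. For irreducible balanced matrices, which include several standard interest rate correlation structures at every rank, the nearest low-rank correlation matrix is unique, depends analytically on the data, and can be found in polynomial time. An unbalanced matrix can still be exact for particular weights. Our results do not settle equal weights for the long-term correlation family, or for the test family of Grubi\v{s}i\'c \& Pietersz with $\gamma_2>0$.

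\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Basu, S., Pollack, R. \& Roy, M.-F. (2006), \emph{Algorithms in Real Algebraic Geometry}, 2nd edn, Springer.

Br\"and\'en, P. (2007), `Polynomials with the half-plane property and matroid theory', \emph{Adv. Math.} 216, 302--320.

Chayes, J. T., Chayes, L. \& Ruskai, M. B. (1985), `Density functional approach to quantum lattice systems', \emph{J. Stat. Phys.} 38, 497--518.

E.-Nagy, M., Laurent, M. \& Varvitsiotis, A. (2012), `Complexity of the positive semidefinite matrix completion problem with a rank constraint', arXiv:1203.6602.

Gantmacher, F. R. \& Krein, M. G. (2002), \emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}, revised edn, AMS Chelsea.

Gao, Y. \& Sun, D. (2010), `A majorized penalty approach for calibrating rank constrained correlation matrix problems', preprint, National University of Singapore.

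Gr\"otschel, M., Lov\'asz, L. \& Schrijver, A. (1988), \emph{Geometric Algorithms and Combinatorial Optimization}, Springer.

Grubi\v{s}i\'c, I. \& Pietersz, R. (2007), `Efficient rank reduction of correlation matrices', \emph{Linear Algebra Appl.} 422, 629--653; arXiv:cond-mat/0403477.

Herzberg, G. \& Longuet-Higgins, H. C. (1963), `Intersection of potential energy surfaces in polyatomic molecules', \emph{Discuss. Faraday Soc.} 35, 77--82.

Higham, N. J. (2002), `Computing the nearest correlation matrix---a problem from finance', \emph{IMA J. Numer. Anal.} 22, 329--343.

Horn, A. (1954), `Doubly stochastic matrices and the diagonal of a rotation matrix', \emph{Amer. J. Math.} 76, 620--630.

Li, Q. \& Qi, H.-D. (2011), `A sequential semismooth Newton method for the nearest low-rank correlation matrix problem', \emph{SIAM J. Optim.} 21, 1641--1666.

Lord, R. \& Pelsser, A. (2007), `Level--slope--curvature: fact or artefact?', \emph{Appl. Math. Finance} 14, 105--130.

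Malick, J. (2004), `A dual approach to semidefinite least-squares problems', \emph{SIAM J. Matrix Anal. Appl.} 26, 272--284.

Ning, L., Georgiou, T. T., Tannenbaum, A. \& Boyd, S. P. (2015), `Linear models based on noisy data and the Frisch scheme', \emph{SIAM Rev.} 57, 167--197; arXiv:1304.3877.

Peeters, R. (1996), `Orthogonal representations over finite fields and the chromatic number of graphs', \emph{Combinatorica} 16, 417--431.

Penz, M. \& van Leeuwen, R. (2021), `Density-functional theory on graphs', \emph{J. Chem. Phys.} 155, 244111; arXiv:2106.15370.

Pietersz, R. \& Groenen, P. J. F. (2004), `Rank reduction of correlation matrices by majorization', \emph{Quant. Finance} 4, 649--662.

Rebonato, R. (2002), \emph{Modern Pricing of Interest-Rate Derivatives}, Princeton University Press.

Reiers{\o}l, O. (1941), `Confluence analysis by means of lag moments and other methods of confluence analysis', \emph{Econometrica} 9, 1--24.

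Schoenmakers, J. \& Coffey, B. (2003), `Systematic generation of parametric correlation structures for the LIBOR market model', \emph{Int. J. Theor. Appl. Finance} 6, 507--519.

Sojoudi, S. \& Lavaei, J. (2014), `Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure', \emph{SIAM J. Optim.} 24, 1746--1778.

Wu, L. (2003), `Fast at-the-money calibration of the LIBOR market model using Lagrange multipliers', \emph{J. Comput. Finance} 6(2), 39--77.

Zhang, Z. \& Wu, L. (2003), `Optimal low-rank approximation to a correlation matrix', \emph{Linear Algebra Appl.} 364, 161--187.

\endgroup

\appendix

\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}

\emph{Proof of (i).} We have $V(0)\ge0$ and $\|A\|\le\sigma$. Suppose that $V(\lambda)\ge0$, and let $a=\max(0,\max_i\lambda_i)$. Since $\mu_1(B(\lambda))\ge\max_i\lambda_i$, formula (\ref{eq:V}) gives
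\[
\sum_iw_i\max(-\lambda_i,0)\le\half\sigma^2+a\sigma-\half a^2\le\sigma^2 .
\]
The middle expression is thus nonnegative, which forces $a\le3\sigma$. This proves the bounds, and with them the existence of a maximizer. Locally in $\lambda$, the minimum in (\ref{eq:V}) can be restricted to a compact set. By Danskin's theorem the superdifferential of $V$ at $\lambda$ is the convex hull of the vectors $w-\diag Z$, with $Z$ a truncation of $B(\lambda)$. The maximizers are the points at which this set contains $0$.

\emph{Proof of (ii).} For feasible $Z$ we have $\half\|A-Z\|^2=\call(Z,\lambda)\ge V(\lambda)$, with equality if and only if $Z$ is a truncation of $B(\lambda)$. Both optimal values are attained, so the claim follows.

\emph{Proof of (iii).} Let $\Pi$ be the orthogonal projection onto the range of $Z$, so that $(A+\Lambda)\Pi=Z$. Suppose that the smallest entry of $\lambda$ is $\lambda_i=-a<0$. Then $(A\Pi)_{ii}=w_i+a\Pi_{ii}$, and $\Pi A\Pi=Z-\Pi\Lambda\Pi\preceq Z+a\Pi$. The Cauchy--Schwarz inequality for the form $A$, applied to $e_i$ and $\Pi e_i$, gives
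\[
(w_i+a\Pi_{ii})^2\le w_i\,(w_i+a\Pi_{ii}).
\]
Thus $\Pi_{ii}=0$, which contradicts $Z_{ii}=w_i>0$.\qed

\section{Proof of Proposition \ref{prop:gap}}\label{app:gap}

Let $M$ be a conical tie and put $N=C-M$. This matrix has exactly $d-1$ positive eigenvalues. Let $k_1,\dots,k_n$ be the rows of a kernel basis $K$.

\emph{Step 1: choice of the weights.} For the moment we allow zero weights. For $w\ge0$ let $h_j(w)=\mu_j(W^{1/2}NW^{1/2})$. Let $\mathcal D$ be the set of $w\ge0$ such that $h_j(w)>0$ for $j<d$, and $w_i>0$ whenever $k_i\ne0$. It is relatively open in the nonnegative orthant and contains all positive $w$. On $\mathcal D$ define
\[
\Phi(w)=\sum_{j<d}\big(h_j+\log h_j\big)-\sum_iw_i-\half\log\det\Gamma(w),\qquad \Gamma(w)=\sum_{i:\,k_i\ne0}\frac{k_i^Tk_i}{w_i}.
\]
Because $M\succ0$, we have $N\preceq\theta C$ for some $\theta\in(0,1)$. Hence $\sum_{j<d}h_j\le\theta\sigma$. Also $\Gamma(w)\succeq K^TK/\sigma$. It follows that
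\[
\Phi(w)\le-(1-\theta)\sigma+d\log\sigma+\text{const},
\]
which tends to $-\infty$ as $\sigma\to\infty$. When $\sigma$ is bounded, every term of $\Phi$ is bounded above. In that case $\Phi\to-\infty$ if some $h_j$ with $j<d$ tends to zero. The same holds if $w_i\to0$ for some $k_i\neq0$, since the trace of $\Gamma$ then diverges while its smallest eigenvalue stays away from zero. So $\Phi$ attains its maximum at some $w\in\mathcal D$. Let $J$ be the support of this $w$.

\emph{Step 2: the kernel of $N_{JJ}$ is spanned by the columns of $K$.} These columns are supported in $J$, so they lie in the kernel. As $w\in\mathcal D$, the form $N$ is positive definite on a subspace $U\subset\real^J$ of dimension $d-1$. Let $U'$ be the $N$-orthogonal complement of $U$ in $\real^n$. Then $\real^n=U\oplus U'$, and $N$ is negative semidefinite on $U'$. If $x\in\real^J$ and $N_{JJ}x=0$, then $x\in U'$ and $x^TNx=0$. Hence $x$ is $N$-orthogonal to $U'$ as well as to $U$, that is, $Nx=0$.

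\emph{Step 3: the problem on $J$ has a gap.} In this step all matrices are restricted to $J$. The matrix $H=W^{1/2}NW^{1/2}$ has positive eigenvalues $h_1,\dots,h_{d-1}$, with orthonormal eigenvectors $u_1,\dots,u_{d-1}$. Its kernel is the range of $W^{-1/2}K$. Let $P$ be the orthogonal projection onto this plane, and put $Z_0=\sum_{j<d}(h_j+1)u_ju_j^T$.

We have $w_i\,\partial H/\partial w_i=\half(e_ie_i^TH+He_ie_i^T)$. The positive eigenvalues are separated from the others, so the first sum in $\Phi$ is differentiable, and
\[
w_i\frac{\partial}{\partial w_i}\sum_{j<d}(h_j+\log h_j)=(Z_0)_{ii},\qquad
w_i\frac{\partial}{\partial w_i}\log\det\Gamma=-\frac{k_i\Gamma^{-1}k_i^T}{w_i}=-P_{ii}.
\]
Stationarity of $\Phi$ in the coordinates of $J$ therefore says that
\[
\diag\big(Z_0+\half P\big)=w .
\]
Now $H+I=A+\Lambda$ with $\Lambda=I-WM$. The truncations of this matrix are $Z_0+uu^T$, with $u$ a unit vector in $\ker H$. Two orthogonal choices of $u$ give truncations $Z_1,Z_2$ with mean $Z_0+\half P$. By Lemma \ref{lem:dual}(i), $\lambda=\diag\Lambda$ maximizes $V$.

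If the problem on $J$ were exact, Lemma \ref{lem:dual}(ii) would give a unit vector $u\in\ker H$ with $\diag(uu^T-\half P)=0$. Write $uu^T-\half P=W^{-1/2}KQK^TW^{-1/2}$, where $Q$ is a non-zero symmetric $2\times2$ matrix. Then $k_iQk_i^T=0$ for all $i$. But a non-zero binary quadratic form cannot vanish on three pairwise independent vectors. So $V(\lambda)$ is strictly smaller than the optimal value of the problem on $J$.

\emph{Step 4: positive weights.} Extend the matrices $W^{-1/2}Z_1W^{-1/2}$ and $W^{-1/2}Z_2W^{-1/2}$ to $n\times n$ matrices $X_1,X_2\in\calP_d$, by letting every variable outside $J$ duplicate one fixed variable in $J$. Their mean has unit diagonal. Averaging the Lagrangian over $X_1$ and $X_2$ shows that, for all positive weights $w'$, the dual function is bounded above by
\[
\bar p(w')=\half\big(F_{w'}(X_1)+F_{w'}(X_2)\big).
\]
Both $\bar p$ and $p$ are continuous on the nonnegative orthant, the latter because the feasible set of (\ref{eq:problem}) is compact. At $w$ we have $\bar p(w)=V(\lambda)$, while $p(w)$ is the optimal value of the problem on $J$. By Step 3, $\bar p(w')<p(w')$ for all positive $w'$ near $w$.\qed

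\section{Proof of Lemma \ref{lem:orient}}\label{app:orient}

A \emph{positive frame} at $t\in\Omega$ is an $n\times d$ matrix $U$ with $U^TN(t)U\succ0$. Since $N(t)$ is negative definite on $E(t)^\perp$, the orthogonal projection onto $E(t)$ maps the columns of $U$ to a basis of $E(t)$. A continuous family of positive frames therefore defines a continuous orientation.

A polynomial is \emph{multi-affine} if it has degree at most one in each variable. Let $h(x,y)$ be multi-affine and vanish at a point $P$. Then $h$ vanishes on a curve through $P$ that is unbounded in both directions, and that is either a line or a branch of a hyperbola $(x-x_0)(y-y_0)=\kappa\ne0$. Unless this curve is parallel to an axis, any two of its points differ in both coordinates. We write $\Delta(h)=h_xh_y-hh_{xy}$.

\begin{lemma}\label{lem:escape}
Let $f(x,y)$ and $g(x,y)$ be multi-affine, with $\Delta(\alpha f+\beta g)\ge0$ everywhere for all real $\alpha,\beta$. If $f(P)>0$ and $g(P)>0$, then there is an unbounded path from $P$ along which $f>0$ and $g>0$.
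\end{lemma}

\begin{proof}
Take a curve through $P$, as above, on which $h=g(P)f-f(P)g$ vanishes. If $f$ and $g$ are linearly dependent, so that $h\equiv0$, take the horizontal line. On the curve, $g$ is a fixed positive multiple of $f$. It suffices to show that $f$ has no zero on one of the two halves of the curve. This is clear on a line parallel to an axis, where $f$ is affine.

In the remaining case $f$ and $g$ are linearly independent. Suppose that they have two common zeros $(x_1,y_1)$ and $(x_2,y_2)$ on the curve. At the first of these, the hypothesis reads
\[
(\alpha f_x+\beta g_x)(\alpha f_y+\beta g_y)\ge0\qquad\text{for all }\alpha,\beta .
\]
The two linear forms in $(\alpha,\beta)$ must then be dependent, so both vanish at some $(\alpha,\beta)\ne0$. The polynomial $\alpha f+\beta g$ has zero value and zero gradient at $(x_1,y_1)$, and hence equals $c(x-x_1)(y-y_1)$. It also vanishes at $(x_2,y_2)$, so $c=0$. This contradicts the independence of $f$ and $g$.
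\end{proof}

The determinant
\[
\pi(t)=\det N(t)=\det(C+I)\,\det\big(D_t-(C+I)^{-1}\big)
\]
is a multi-affine polynomial. For $i\ne j$ and all $t\in\real^n$ it satisfies
\begin{equation}\label{eq:rayleigh}
\partial_i\pi\,\partial_j\pi-\pi\,\partial_i\partial_j\pi\ge0 .
\end{equation}
Indeed, by the Desnanot--Jacobi identity, the left side is $\det(C+I)^2$ times the square of the $(i,j)$ cofactor of the symmetric matrix $D_t-(C+I)^{-1}$.

\emph{Step 1: edges.} On an edge of the cube, $\pi$ is affine and has opposite signs at the two ends. So $\Omega$ meets the edge either not at all or in an interval that contains a vertex. Two continuous orientations that agree at the vertices therefore agree on the edges.

\emph{Step 2: two-dimensional faces.} Consider the face on which $t_i,t_j$ are free, $t=1$ on a set $S$, and $t=0$ elsewhere. It meets $\Omega$ only if $d-2\le|S|\le d$. If $|S|=d$ or $|S|=d-2$, exactly one vertex of the face lies in $\Omega$. The unit vectors indexed by $S$, respectively by $S\cup\{i,j\}$, then form a positive frame at every point of $\Omega$ in the face. So any orientation at that vertex extends over the face.

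Let $|S|=d-1$, fix an ordering of $S$, and let $e_S$ be the corresponding list of unit vectors. The Schur complement of $C_{SS}$ in the block of $N(t)$ on $S\cup\{i,j\}$ is
\[
H(t)=\begin{pmatrix}t_i(1+c_{ii|S})-1&\sqrt{t_it_j}\;c_{ij|S}\\[2pt] \sqrt{t_it_j}\;c_{ij|S}&t_j(1+c_{jj|S})-1\end{pmatrix},
\]
and $t\in\Omega$ if and only if $\det H(t)<0$. Let $\epsilon\in\{-1,1\}$ satisfy $\epsilon\,c_{ij|S}\ge0$. For $t\in\Omega$, a unit eigenvector $(x_i,x_j)$ for the positive eigenvalue of $H(t)$ has $\epsilon x_ix_j\ge0$. We can therefore normalize it by $x_i+\epsilon x_j>0$, and it is then continuous in $t$. The frames $(e_S,\,x_ie_i+x_je_j)$ are positive, and they orient $E$ over the part of $\Omega$ in this face. At the two vertices in $\Omega$ they are
\begin{equation}\label{eq:frames}
(e_S,e_i)\qquad\text{and}\qquad(e_S,\epsilon e_j).
\end{equation}
If $c_{ij|S}\ne0$, these two vertices are joined within $\Omega$: go along straight segments through the point at which both diagonal entries of $H$ vanish. At that point $\det H=-t_it_jc_{ij|S}^2<0$, and elsewhere on the path the diagonal entries have opposite signs.

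\emph{Step 3: orientable implies balanced.} Given an orientation over $\Omega$, let $\chi(j_1,\dots,j_d)$ be the sign of the basis $(e_{j_1},\dots,e_{j_d})$ at the corresponding vertex. If $c_{ij|S}\ne0$, then the path of Step 2 and (\ref{eq:frames}) show that $\chi(S,i)\chi(S,j)=\epsilon$, which is the sign of $c_{ij|S}$. So (\ref{eq:balanced}) holds.

\emph{Step 4: balanced implies orientable.} Orient $E$ at the vertices according to $\chi$. By Step 2, with $\epsilon=\chi(S,i)\chi(S,j)$, this orientation extends over every two-dimensional face. By Step 1 the extensions fit together. We continue by induction on the dimension. Let $\calF$ be a face of dimension at least three, and suppose that $E$ has been oriented continuously over $\Omega\cap\partial\calF$. We must extend the orientation to $\Omega\cap\calF$.

Call one free coordinate of $\calF$ vertical, and let $t\in\Omega\cap\calF$. Since $\pi$ is affine on the vertical segment through $t$, at least one end of that segment can be reached from $t$ without meeting a zero of $\pi$, and hence within $\Omega$. Transport the orientation from such an end to $t$. The same end can be used for all points near $t$. We thus obtain a continuous extension, provided that the two ends give the same result whenever an entire vertical segment lies in $\Omega$.

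The two ends do agree if the segment lies in $\partial\calF$. Moreover, agreement is preserved when a vertical segment is moved continuously inside $\Omega$. It remains to move an arbitrary vertical segment in $\Omega\cap\calF$ into $\partial\calF$. Choose two non-vertical free coordinates $x,y$ and freeze the others. Let $f(x,y)$ and $g(x,y)$ be the values of $(-1)^{n-d}\pi$ at the bottom and at the top of the segment. Both are positive at the initial position.

For every real $z$, the polynomial $(1-z)f+zg$ is $(-1)^{n-d}\pi$ with the vertical coordinate set to $z$. By (\ref{eq:rayleigh}), homogeneity and continuity, $\Delta(\alpha f+\beta g)\ge0$ for all $\alpha,\beta$. Follow the path of Lemma \ref{lem:escape} until $(x,y)$ first meets the boundary of the unit square. Along the way $\pi$ has no zero on the segment, so the inertia of $N$ is constant and the segment stays in $\Omega$. At the end it lies in $\partial\calF$.\qed

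\section{Proof of Lemma \ref{lem:ties}}\label{app:ties}

\emph{Proof of (i).} For $t$ in the open cube let $M=D_t^{-1}-I$. Eigenvalues $d$ and $d+1$ of $M^{-1/2}CM^{-1/2}$ are distinct, since a common value $s$ would make $sM$ a tie. The span of the first $d$ eigenvectors thus depends continuously on $t$. As the open cube is simply connected, this span can be oriented continuously.

If in addition $t\in\Omega$, the first $d$ eigenvalues exceed one. An oriented basis $U$ of the span then gives the positive frame $(D_tM)^{-1/2}U$. This orients $E$ over the part of $\Omega$ in the open cube. Any point of $\Omega$ has a convex relatively open neighbourhood in $\Omega$. The spaces $E(t)$ can be oriented over that neighbourhood, and its intersection with the open cube is connected and dense in it. So the orientation extends uniquely and continuously to $\Omega$.

\emph{Proof of (ii).} Let $M$ be a conical tie, and let $K$ be an orthonormal kernel basis with rows $k_i$. The matrices $k_i^Tk_i$ span the symmetric $2\times2$ matrices. Hence there are diagonal matrices $D_1,D_2$ such that $D(\phi)=D_1\cos\phi+D_2\sin\phi$ satisfies
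\[
K^TD(\phi)K=\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix}.
\]
For small $\eta>0$, consider the loop $M_\phi=M-\eta D(\phi)\succ0$, $0\le\phi\le2\pi$. Eigenvalues $d$ and $d+1$ of $C-M_\phi$ are $\pm\eta+O(\eta^2)$, so the corresponding loop $t(\phi)$ lies in $\Omega$.

Let $U_0$ consist of $d-1$ orthonormal eigenvectors for the positive eigenvalues of $C-M$, and let
\[
U_\phi=\Big(U_0,\ K\big(\cos\tfrac\phi2,\sin\tfrac\phi2\big)^T\Big).
\]
The matrix $U_\phi^T(C-M_\phi)U_\phi$ has a uniformly positive definite leading block, a last diagonal entry equal to $\eta$, and off-diagonal blocks of size $O(\eta)$. It is positive definite for small $\eta$. So $D_{t(\phi)}^{-1/2}U_\phi$ is a continuous positive frame along the loop. It returns with its last column reversed, and therefore $E$ is not orientable.

\emph{Proof of (iii).} Let $M=\Diag(m)$ be a tie and write $N=C-M$. Suppose that $N$ has nullity $k$ and $d-r$ positive eigenvalues, so that $1\le r\le k-1$. Choose a non-singular principal sub-matrix of order $n-k$. Its Schur complement in $N$ is zero. Among the other $k$ indices, decrease $m$ slightly at $r-1$ of them and increase it slightly at $k-r-1$ others. Two indices $i,j$ remain, and we let $L$ be the complement of $\{i,j\}$. After this change $N_{LL}$ is non-singular with $d-1$ positive eigenvalues, and its $2\times2$ Schur complement $H$ is zero.

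Now let $z=(m_l)_{l\in L}$ vary near its present value $z_0$. The off-diagonal entry of $H$ is $a(z)/\det N_{LL}$, where
\[
a(z)=\det N_{(L,i),(L,j)}=\sum_{S\subset L}\det C_{(S,i),(S,j)}\prod_{l\in L\setminus S}(-m_l).
\]
This polynomial is multi-affine, and $a(z_0)=0$. It is not identically zero. To see this, let $S$ be the set of inner vertices of a shortest path from $i$ to $j$ in the graph of $C$. With rows and columns in path order, $C_{(S,i),(S,j)}$ is triangular with non-zero diagonal.

The values of $a$ at the vertices of a small box centred at $z_0$ determine $a$, and their mean is $a(z_0)=0$. So both signs occur among them. Walking along edges from a positive vertex to a negative one, we find a point $z_1$ and an index $l\in L$ with $a(z_1)=0$ and $\partial_la(z_1)\ne0$. Replace $z_0$ by $z_1$, and adjust $m_i$ and $m_j$ so that the diagonal of $H$ vanishes again. If the box is small enough, $M$ stays positive and $N_{LL}$ keeps its inertia. We obtain a tie with a two-dimensional kernel.

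Take the kernel basis with rows $k_i=(1,0)$ and $k_j=(0,1)$, whose rows in $L$ are those of $-N_{LL}^{-1}N_{L,(i,j)}$. Differentiating the Schur complement gives $\partial H/\partial m_l=-k_l^Tk_l$. The off-diagonal entry of this derivative is $\partial_la(z_1)/\det N_{LL}\ne0$. So both entries of $k_l$ are non-zero, and $k_i,k_j,k_l$ are pairwise independent.\qed

\section{Proof of Theorem \ref{thm:exact} for reducible matrices}\label{app:reducible}

Order the variables so that $C$ is block diagonal, with irreducible blocks $C^\alpha$ of sizes $n_\alpha$. Call $a$ \emph{admissible} for block $\alpha$ if $1\le a<n_\alpha$ and $0\le d-a\le n-n_\alpha$. A minor in (\ref{eq:minors}) vanishes unless the two indices in which $J$ and $J'$ differ lie in the same block. In that case it is a positive multiple of the corresponding minor of that block. Therefore $C$ is $d$-balanced if and only if every $C^\alpha$ is $a$-balanced for every admissible $a$. For one direction, fix the part of $J$ outside the block. For the other, multiply the sign functions of the blocks, using the sign $1$ for a block that $J$ misses or fills.

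Suppose that $C$ is not $d$-balanced. By Proposition \ref{prop:ties}, some block has a conical tie at an admissible rank $a$. Outside that block, choose $m_i$ very small at $d-a$ indices and very large at the others. The remaining part of $C-M$ is then non-singular with $d-a$ positive eigenvalues. So $M$ is a conical tie of $C$ at rank $d$, and Proposition \ref{prop:gap} applies.

Suppose that $C$ is $d$-balanced, and take $B$, $\tau$, $M$ as in Lemma \ref{lem:below}. We may assume that $M$ is a tie. Let $C-M$ have nullity $k$ and $d-r$ positive eigenvalues, where $1\le r\le k-1$. Let its block $\alpha$ have nullity $k_\alpha$ and $p_\alpha$ positive eigenvalues. If $k_\alpha\ge2$, put $r_\alpha=\min(r,k_\alpha-1)$ and $a=p_\alpha+r_\alpha$. Then $0\le r-r_\alpha\le k-k_\alpha$, so $a$ is admissible, and block $\alpha$ has a tie at rank $a$. This contradicts Proposition \ref{prop:ties}. Hence $k_\alpha\le1$ for all $\alpha$.

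It follows that $\ker(B-\tau I)$ has an orthonormal basis, the columns of a matrix $U$, with pairwise disjoint supports. The truncations of $B$ are $Z_0+\tau UPU^T$, where $Z_0$ is fixed and $P$ is any $k\times k$ orthogonal projection of rank $r$. Because the supports are disjoint, $\diag(UPU^T)$ depends only on $\diag P$. The matrix $\bar Z$ of Lemma \ref{lem:dual}(i) corresponds to a convex combination $\bar P$ of such projections, and $\diag\bar P$ is a vector in $[0,1]^k$ with sum $r$. Every such vector is the diagonal of a real orthogonal projection of rank $r$ (Horn 1954). That projection gives a feasible truncation.\qed

\section{Proof of Lemma \ref{lem:growth}}\label{app:growth}

Write $\mu_k=\mu_k(B^*)$ and $R=B^*-Z^*$, and let $\Pi^\perp$ be the orthogonal projection onto $\ker Z^*$. By Lemma \ref{lem:dual}(iii), $0\preceq R\preceq\mu_{d+1}\Pi^\perp$. For every $Z\in\calP_d$,
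\begin{equation}\label{eq:expand}
\half\|B^*-Z\|^2-\half\|B^*-Z^*\|^2=\half\|Z-Z^*\|^2-\langle R,Z\rangle .
\end{equation}
The matrix $Z^*$ is also a truncation of $Z^*+\mu_d\Pi^\perp$. Comparing the distances from that matrix to $Z$ and to $Z^*$ gives $2\mu_d\langle\Pi^\perp,Z\rangle\le\|Z-Z^*\|^2$. So (\ref{eq:expand}) is at least $\frac\gamma2\|Z-Z^*\|^2$. If $Z$ is a truncation of $B$, then $\half\|B-Z^*\|^2-\half\|B-Z\|^2\ge0$. Adding this to the left side of (\ref{eq:expand}) yields $\langle B-B^*,Z-Z^*\rangle$, and (\ref{eq:monotone}) follows.

For (\ref{eq:growth}), let $\delta\ne0$ and $s=\min\{w_{\min}/(9\sigma^2),\,1/\|\delta\|\}$. Put $D=I+s\Diag(\delta)$ and $Z=DZ^*D\in\calP_d$. The trace of $Z^*$ is $\sigma$, so $\|Z-Z^*\|\le3s\sigma\|\delta\|$. Moreover,
\[
\langle\delta,\diag Z-w\rangle=\sum_iw_i\,s\delta_i^2\,(2+s\delta_i)\ge s\,w_{\min}\|\delta\|^2 .
\]
By (\ref{eq:expand}) and $\langle R,Z\rangle\ge0$,
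\[
V(\lambda^*+\delta)\le\call(Z,\lambda^*+\delta)\le V(\lambda^*)+\tfrac92s^2\sigma^2\|\delta\|^2-s\,w_{\min}\|\delta\|^2\le V(\lambda^*)-\half s\,w_{\min}\|\delta\|^2 ,
\]
which is (\ref{eq:growth}).\qed

\section{Proof of Proposition \ref{prop:bits}}\label{app:bits}

Call a symmetric matrix $N$ \emph{degenerate} if $\mu_d(N)=\mu_{d+1}(N)=0$.

\begin{lemma}\label{lem:four}
Let $N$ be degenerate, $n\ge4$, and let $\mathcal B\subset\real^4$ be a compact box with $0$ in its interior. Then $N+\Diag(x,0,\dots,0)$ is degenerate for some $x\in\partial\mathcal B$.
\end{lemma}

\begin{proof}
The degenerate matrices are those of the form $G\,(I_{d-1}\oplus-I_{n-d-1})\,G^T$ with $G\in\real^{n\times(n-2)}$. They form a closed set and $\partial\mathcal B$ is compact, so it suffices to treat generic $G$. Let $L=\{5,\dots,n\}$. We may assume that $N_{LL}$ is non-singular and that all maximal minors of $G$ are non-zero. The Schur complement of $N_{LL}$ then has rank two and has the form
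\[
\begin{pmatrix}P&Q\\Q^T&R\end{pmatrix},\qquad R=Q^TP^{-1}Q,
\]
with invertible $2\times2$ blocks $P$ and $Q$.

Let $P'=P+\Diag(x_1,x_2)$. The equation $(Q^T\operatorname{adj}(P')\,Q)_{12}=R_{12}\det P'$ is multi-affine in $(x_1,x_2)$ and holds at the origin. As noted in Appendix \ref{app:orient}, it then holds along an unbounded path from the origin. Follow this path as long as $P'$ is invertible. The equation says that $Q^TP'^{-1}Q-R$ is a diagonal matrix, which we call $\Diag(x_3,x_4)$. The matrix $N+\Diag(x,0,\dots,0)$ is congruent to $N_{LL}\oplus P'\oplus0$. Its inertia is thus constant, and it remains degenerate. Either $(x_1,x_2)$ tends to infinity, or $P'$ approaches a singular matrix and $(x_3,x_4)$ tends to infinity. In both cases $x$ crosses $\partial\mathcal B$.
\end{proof}

Let $\tau$ and $M^*=\Diag(m^*)$ be given by Lemma \ref{lem:below} for $\lambda^*$. As $\lambda^*\ge0$, we have $\tau\ge\mu_n(A)\ge w_{\min}\mu_n(C)$. Also $\tau\le\mu_1(B^*)=\mu_1(Z^*)\le\sigma$. By (\ref{eq:M}),
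\[
w_{\min}\mu_n(C)/\sigma\le m_i^*\le\sigma/w_{\min}.
\]
Since $\mu_n(C)\ge\det C/n^{n-1}$, the vector $m^*$ lies in a box $[2^{-b},2^b]^n$, with an integer $b$ polynomial in $\ell$. For $m$ in this box and $M=\Diag(m)$, define
\[
\eta(m)=\max\big\{|\mu_d(C-M)|,\ |\mu_{d+1}(C-M)|\big\}.
\]
Let $\eta_0$ be the minimum of $\eta$ over the box. It is positive, because $C$ has no tie. At $m^*$ we have $\mu_{d+1}(C-M^*)=0$, and so $\mu_d(C-M^*)\ge\eta_0$. By (\ref{eq:M}) and the Courant--Fischer theorem, $\mu_d(B^*)-\tau\ge w_{\min}\eta_0$. Thus $\gamma\ge w_{\min}\eta_0/\sigma$, and it remains to bound $\eta_0$ from below.

\emph{The minimum $\eta_0$ is attained on a face of dimension at most three.} Let $m$ be a minimizer. Move each eigenvalue of $C-M$ towards zero by $\eta_0$, stopping at zero. This gives a symmetric matrix $Y$ of spectral norm at most $\eta_0$ such that $C+Y-M$ is degenerate. As long as four coordinates of $m$ lie strictly between their bounds, Lemma \ref{lem:four} lets us move them within the box until one reaches a bound, with $C+Y-M$ again degenerate. We end at a point $m'$ with at most three such coordinates. By Weyl's inequality, $\eta(m')\le\eta_0$.

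\emph{The bound on that face.} The inequality $\eta(m)\le y$ says that $C-M-yI$ has fewer than $d$ positive eigenvalues and that $C-M+yI$ has fewer than $n-d$ negative ones. Descartes' rule of signs is exact for real-rooted polynomials. So this is a condition on the signs of the coefficients of two characteristic polynomials. On the face, those coefficients are polynomials in at most four variables, namely $y$ and the free coordinates of $m$. They have degree at most $n$ and bit size polynomial in $\ell$.

When the number of variables is fixed, quantifier elimination produces integer polynomials whose degrees and bit sizes are polynomial in those of the input (Basu et al.\ 2006, Theorem 14.16). We apply this to the set of $y$ for which $\eta(m)\le y$ somewhere on the face, which is $[\eta_0,\infty)$. Its endpoint $\eta_0$ is therefore a positive root of a non-zero integer polynomial with bit size polynomial in $\ell$. Cauchy's bound on the non-zero roots shows that $\log(1/\eta_0)$ is at most polynomial in $\ell$. The same then holds for $\log(1/\gamma)$.\qed

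\end{document}
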